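\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title[On the Integral Equation for Two-Factor Investment]{On the Integral Equation for a Two-Factor Investment Boundary: An Elementary Proof}
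\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A firm may pay a fixed cost in exchange for a perpetual revenue. The revenue is a positive linear combination of two independent geometric Brownian motions, whose drifts lie below the positive discount rate. Dammann and Ferrari proved that the optimal investment boundary is the only solution of a nonlinear integral equation among the continuous, nonincreasing, nonnegative curves lying on or above the break-even line. We give a short, self-contained proof. The equation follows from the discrete-time Bellman equation by dominated convergence, with no use of partial differential equations, smooth fit, local times or continuous-time optimal stopping theory. Uniqueness follows from two applications of the strong Markov property, and does not require the competing curves to be monotone.
\end{abstract}

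\maketitle

\section{Introduction}

This paper concerns a firm that chooses when to build a plant for two goods. The prices $X$ and $Y$ of the goods are independent geometric Brownian motions with drifts below the discount rate $r>0$. Once built, the plant earns the net flow $g(X_t,Y_t)$, where $g$ is affine. If $F$ denotes the present value of this flow, the opportunity to invest is worth
\[
V(x,y)=\sup_{\tau}\E\big[e^{-r\tau}F(X^x_\tau,Y^y_\tau)\big].
\]

The model belongs to the real options literature following McDonald and Siegel \cite{MS}. It is due to Compernolle et al.\ \cite{Comp}, who showed that the stopping region $\cS=\{V=F\}$ lies above a convex nonincreasing curve $b$. Dammann and Ferrari \cite[Theorems 4.2 and 5.11]{DF} then established the representation
\begin{equation}\label{intro}
V(x,y)=\E\Big[\int_0^\infty e^{-rt}(g\one_{\cS})(X^x_t,Y^y_t)\,dt\Big]
\end{equation}
and deduced their main result: evaluating \eqref{intro} along $b$ gives an integral equation that has no other solution among the continuous nonincreasing price curves on which $g\ge0$.

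Formulas like \eqref{intro} go back to work on American options by Kim \cite{Kim}, Jacka \cite{Jacka91} and Carr et al.\ \cite{CJM}. The difficulty is to exclude an extra term carried by $\partial\cS$, and this is usually done through the regularity of $V$. The proof in \cite{DF}, adapted from De Angelis et al.\ \cite{DFF}, solves variational inequalities in Sobolev spaces on bounded domains, verifies the solutions by smoothing, and lets the domains grow. For a related investment problem, Christensen and Salminen \cite{CS} combine the Riesz representation with $C^1$ regularity. The change of variable formula of Cai and De Angelis \cite{CD} also requires $C^1$ regularity. On a finite horizon, Klimsiak and Rozkosz \cite{KR} use reflected backward equations and parabolic regularity. A different route, due to Jacka \cite{Jacka93}, uses the semimartingale decomposition of the Snell envelope and the local time at zero of its excess over the payoff. For uniqueness, \cite{DF} refers to the four-step method of Peskir \cite{Peskir}, which is carried out for multidimensional problems in \cite{CCMS,CS,DFF}.

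Here we prove the theorem of Dammann and Ferrari in full (cf.\ Theorem \ref{thm:main}) by more elementary means. To obtain \eqref{intro}, we allow investment only at multiples of $\eps$. The Bellman equation for this problem supplies a flow $q_\eps$ whose present value tends to $V$. The same equation shows that $q_\eps$ lies between zero and the gross revenue, and that $q_\eps\to g\one_\cS$ off the null set $\partial\cS$. Dominated convergence then gives \eqref{intro}. The finiteness of $b$, its lower bound and the existence of an optimal stopping time all come out as consequences. For uniqueness we keep Peskir's first step, and then stop the prices on entering the region above the competing curve and below $b$. This makes two usual ingredients unnecessary: the global comparison of the candidate value with $V$, and the optimality of the entry time of $\cS$.

Several of the ideas have earlier sources. Passing to the limit from discrete exercise dates is Kim's approach \cite{Kim} to options on one asset. Approximating an excessive function by the potentials of its difference quotients is classical (cf.\ Blumenthal and Getoor \cite{BG}). The bound on $q_\eps$ is a discrete form of the Lewy--Stampacchia inequality. The idea that such a bound and a negligible boundary can replace smooth fit belongs to the local time approach \cite{Jacka93}. Our contribution is to combine these ideas in a direct argument and to shorten the uniqueness proof.

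Section 2 fixes the model and the notation. Section 3 proves \eqref{intro}, Section 4 characterizes the boundary, and Section 5 concludes. Two routine proofs are given in the Appendices.

\section{The Investment Problem}

Let $(W^X,W^Y)$ be a standard planar Brownian motion with augmented filtration $(\mathcal F_t)_{t\ge0}$, and let $\cT$ be the set of stopping times with values in $[0,\infty]$. Write $\RR_+=[0,\infty)$. For $z=(x,y)\in\RR_+^2$, the price process $Z^z=(X^x,Y^y)$ is
\[
X^x_t=x\,e^{(\alpha_1-\sigma_1^2/2)t+\sigma_1W^X_t},\qquad
Y^y_t=y\,e^{(\alpha_2-\sigma_2^2/2)t+\sigma_2W^Y_t}.
\]
The plant costs $I$ and produces the quantities $Q_1$ and $Q_2$. The following assumption, which is that of \cite{DF}, is in force throughout.

\begin{assumption}
The constants $\sigma_1,\sigma_2,Q_1,Q_2,I,r$ are positive, and $\delta_i:=r-\alpha_i>0$ for $i=1,2$.
\end{assumption}

Set
\[
g(x,y):=Q_1x+Q_2y-rI,\qquad F(x,y):=\frac{Q_1x}{\delta_1}+\frac{Q_2y}{\delta_2}-I,
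\]
and
\[
V(z):=\sup_{\tau\in\cT}\cJ(z,\tau),\qquad \cJ(z,\tau):=\E\big[e^{-r\tau}F(Z^z_\tau)\big].
\]
Any expression $e^{-r\tau}f(Z^z_\tau)$ is understood to be zero on $\{\tau=\infty\}$.

For a Borel function $f$ on $\RR_+^2$ with $|f(x,y)|\le K(1+x+y)$, define
\[
P_tf(z):=\E\big[e^{-rt}f(Z^z_t)\big],\qquad Rf(z):=\int_0^\infty P_tf(z)\,dt .
\]
The integral converges, because $P_t|f|(x,y)\le K(e^{-rt}+xe^{-\delta_1t}+ye^{-\delta_2t})$. The operators $P_t$ form a semigroup, and
\begin{equation}\label{Rg}
P_tg(x,y)=Q_1xe^{-\delta_1t}+Q_2ye^{-\delta_2t}-rIe^{-rt},\qquad\text{so that}\quad Rg=F.
\end{equation}
Splitting the time integral at $\tau\in\cT$ and using the strong Markov property, we get
\begin{equation}\label{dynkin}
Rf(z)=\E\Big[\int_0^\tau e^{-rt}f(Z^z_t)\,dt\Big]+\E\big[e^{-r\tau}Rf(Z^z_\tau)\big].
\end{equation}

\begin{remark}\label{rem:facts}
We shall use three standard properties of the prices.
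\begin{enumerate}
\item[(i)] For fixed $z$, $\E|Z^z_t-z|^4=O(t^2)$ as $t\downarrow0$. This follows from $|e^u-1|\le|u|e^{|u|}$.
\item[(ii)] The open quadrant $\cO:=(0,\infty)^2$, the two open half-axes and the origin are each invariant. For $t>0$ and $z\neq0$, the variable $Z^z_t$ has a strictly positive log-normal density on the quadrant or half-axis containing $z$.
\item[(iii)] If $z$ lies in an open disc $B\subset\cO$, then with positive probability $Z^z$ visits any given nonempty open subset of $B$ before leaving $B$. Indeed, Wiener measure on $[0,1]$ charges every uniform neighbourhood of every continuous path starting at zero (cf.\ Bass \cite[Section I.6]{Bass}).
\end{enumerate}
\end{remark}

\section{On the Value Function}

\subsection*{Continuation and Stopping Regions}
Let $U:=V-F$ be the value of waiting. The choice $\tau=0$ shows that $U\ge0$. Put
\[
\cC:=\{z\in\RR_+^2:\ U(z)>0\},\qquad \cS:=\{z\in\RR_+^2:\ U(z)=0\},\qquad L:=\frac{Q_1}{\delta_1}+\frac{Q_2}{\delta_2}.
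\]
The interior and the boundary of $\cS$ are taken relative to $\RR_+^2$. The next proposition rests on the fact that $\cJ(\cdot,\tau)$ is affine (cf.\ \cite{Comp,DF}); it is proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop:shape}
The functions $U$ and $\cJ(\cdot,\tau)$, $\tau\in\cT$, are $L$-Lipschitz. The set $\cS$ is convex, is the closure of its interior, and satisfies $\cS+\RR_+^2\subset\cS$. Moreover,
\begin{equation}\label{null}
\PP(Z^z_t\in\partial\cS)=0\qquad\text{for all }z\in\RR_+^2,\ t>0.
\end{equation}
\end{proposition}

\subsection*{Representation of the Value Function}
For $\eps>0$, let $V_\eps(z)$ be the supremum of $\cJ(z,\tau)$ over the stopping times with values in $\{0,\eps,2\eps,\dots,\infty\}$. Then $V_\eps$ is $L$-Lipschitz and $F\le V_\eps\le V$. The following two facts are standard; Appendix \ref{app:B} recalls their proof.

\begin{lemma}\label{lem:bellman}
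As $\eps\downarrow0$, $V_\eps\to V$ pointwise. For every $\eps>0$,
\begin{equation}\label{bellman}
V_\eps=\max\{F,P_\eps V_\eps\}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:rep}
We have $V=R(g\one_\cS)$ on $\RR_+^2$, and $g\ge0$ on $\cS$.
\end{theorem}

\begin{proof}
Define
\[
q_\eps:=\frac{V_\eps-P_\eps V_\eps}{\eps},\qquad
g_\eps:=\frac{F-P_\eps F}{\eps}=\frac1\eps\int_0^\eps P_tg\,dt .
\]
By the semigroup property,
\begin{equation}\label{telescope}
Rq_\eps(z)=\frac1\eps\int_0^\eps P_tV_\eps(z)\,dt\longrightarrow V(z)\qquad\text{as }\eps\downarrow0.
\end{equation}
The limit holds because $V_\eps(z)\to V(z)$ and $|P_tV_\eps(z)-e^{-rt}V_\eps(z)|\le L\,\E|Z^z_t-z|$. Next, \eqref{bellman}, the inequality $V_\eps\ge F$ and \eqref{Rg} give
\begin{equation}\label{bound}
0\le q_\eps=\frac{(F-P_\eps V_\eps)^+}{\eps}\le g_\eps^+\le Q_1x+Q_2y .
\end{equation}

We now find the limit of $q_\eps$ off $\partial\cS$. If $z\in\cC$, then $V_\eps(z)>F(z)$ for all small $\eps$, and for these $\eps$ we have $q_\eps(z)=0$ by \eqref{bellman}.

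If $z$ is interior to $\cS$, then $U$ vanishes within some distance $\rho>0$ of $z$. Since $U$ is $L$-Lipschitz, it follows that $U(z')\le L\rho^{-3}|z'-z|^4$ for all $z'\in\RR_+^2$. Using $V_\eps(z)=F(z)$, $0\le V_\eps-F\le U$ and Remark \ref{rem:facts}(i), we obtain
\[
0\le g_\eps(z)-q_\eps(z)=\frac{P_\eps(V_\eps-F)(z)}{\eps}\le\frac{L\,\E|Z^z_\eps-z|^4}{\rho^3\eps}=O(\eps).
\]
As $g_\eps\to g$, this shows $q_\eps(z)\to g(z)$. In particular $g\ge0$ on the interior of $\cS$, and hence on its closure $\cS$.

Thus $q_\eps\to g\one_\cS$ off $\partial\cS$. By \eqref{null} and \eqref{bound}, dominated convergence under the measure $e^{-rt}dt\otimes\PP$ yields $Rq_\eps(z)\to R(g\one_\cS)(z)$ for every $z\in\RR_+^2$. Comparison with \eqref{telescope} completes the proof.
\end{proof}

The next consequence is not needed later, but it explains why $\cS$ describes the investment rule.

\begin{corollary}
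For every $z\in\RR_+^2$, the time $\tau^*:=\inf\{t\ge0:Z^z_t\in\cS\}$ is optimal.
\end{corollary}

\begin{proof}
Apply \eqref{dynkin} to $f=g\one_\cS$ at $\tau^*$. The integral vanishes and $V=F$ on the closed set $\cS$, so $V(z)=\cJ(z,\tau^*)$.
\end{proof}

\section{On the Optimal Boundary}

The optimal boundary $b$ and the break-even line $h$ are defined for $x\ge0$ by
\[
b(x):=\sup\{y\ge0:\ V(x,y)>F(x,y)\},\qquad h(x):=\frac{rI-Q_1x}{Q_2},
\]
where $\sup\emptyset=0$. Note that $g(x,y)=Q_2(y-h(x))$.

\subsection*{Continuity of the Boundary}

\begin{proposition}\label{prop:b}
We have $\cS=\{(x,y)\in\RR_+^2:\ y\ge b(x)\}$. The function $b$ is finite, nonincreasing, convex and continuous on $\RR_+$, and $b\ge h$.
\end{proposition}

\begin{proof}
The set $\cS$ is closed and convex, and $\cS+\RR_+^2\subset\cS$. It is therefore the epigraph of $b:\RR_+\to[0,\infty]$, and $b$ is lower semicontinuous, convex and nonincreasing.

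For large $y$, Theorem \ref{thm:rep} gives $R(g\one_\cS)(0,y)=V(0,y)\ge F(0,y)>0$. Since $Z^{(0,y)}$ stays on the vertical axis, $\cS$ must meet that axis. Hence $b\le b(0)<\infty$. Convexity now gives continuity on $(0,\infty)$, while monotonicity and lower semicontinuity give continuity at $0$. Finally, $b\ge h$ because $g\ge0$ on $\cS$.
\end{proof}

\subsection*{The Integral Equation}
Let $\cM$ be the class of continuous nonincreasing functions $c:(0,\infty)\to\RR_+$ with $c\ge h$. The first assertion below is \cite[Theorem 5.11]{DF}.

\begin{theorem}\label{thm:main}
The optimal boundary $b$ is the only function $c\in\cM$ that satisfies, for all $x>0$,
\begin{equation}\label{IE}
F(x,c(x))=\E\Big[\int_0^\infty e^{-rt}\big(Q_1X^x_t+Q_2Y^{c(x)}_t-rI\big)\one_{\{Y^{c(x)}_t\ge c(X^x_t)\}}\,dt\Big].
\end{equation}
More generally, let $c:(0,\infty)\to\RR$ be continuous with $c\ge h$, and suppose that \eqref{IE} holds at every $x$ for which $c(x)>0$. Then $c^+=b$ on $(0,\infty)$.
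\end{theorem}

\begin{proof}
By Proposition \ref{prop:b}, $b\in\cM$ and $(x,b(x))\in\cS$. At this point $F=V=R(g\one_\cS)$, which is \eqref{IE} for $c=b$.

Now let $c$ be as in the second assertion. We work in the invariant set $\cO$. Replacing $c$ by $c^+$ preserves the hypotheses, so we assume $c\ge0$. Put
\[
\cD:=\{(x,y)\in\cO:\ y\ge c(x)\},\qquad w:=V-R(g\one_\cD)=R\big(g\,(\one_\cS-\one_\cD)\big).
\]
Equation \eqref{IE} says that the function $w-U=F-R(g\one_\cD)=R(g\one_{\cD^c})$ vanishes on the graph $\Gamma:=\{(x,y)\in\cO:y=c(x)\}$. Since $c$ is continuous, a path started in $\cD$ cannot leave $\cD$ before it hits $\Gamma$. Apply \eqref{dynkin} to $f=g\one_{\cD^c}$ at that hitting time. Both terms on the right vanish, and so
\begin{equation}\label{wU}
w=U\quad\text{on }\cD.
\end{equation}

\emph{Proof that $c\le b$.} Suppose that $c(x_0)>b(x_0)$ for some $x_0>0$. Then $z:=(x_0,c(x_0))$ lies in $\cD\cap\cS$, so $w(z)=0$ by \eqref{wU}. Let $\theta\le\infty$ be the first entry time of $Z^z$ into
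\[
A:=\{(x,y)\in\cO:\ c(x)\le y\le b(x)\}.
\]
This set is closed in $\cO$, and $\cD\setminus\cS\subset A\subset\cD$. Thus $\one_\cS-\one_\cD=\one_{\cS\setminus\cD}$ off $A$, and $w=U$ on $A$. Formula \eqref{dynkin} for $w$ therefore reads
\begin{equation}\label{key}
0=\E\Big[\int_0^\theta e^{-rt}(g\one_{\cS\setminus\cD})(Z^z_t)\,dt\Big]+\E\big[e^{-r\theta}U(Z^z_\theta)\big],
\end{equation}
where both $g\one_{\cS\setminus\cD}$ and $U$ are nonnegative. Take an open disc $B$ centred at $z$ and contained in $\{(x,y)\in\cO:y>b(x)\}$. Then $B\subset\cS\setminus A$, and $g>0$ on $B$. The set $B\setminus\cD$ is open, and it contains the points just below $z$. By Remark \ref{rem:facts}(iii) and path continuity, with positive probability $Z^z$ spends a positive time in $B\setminus\cD$ before $\theta$. The first term in \eqref{key} is then strictly positive, a contradiction.

\emph{Proof that $c\ge b$.} We now know that $\cS\cap\cO\subset\cD$, so $w=-R(g\one_{\cD\setminus\cS})$ on $\cO$. Fix any $z\in\cD$. By \eqref{wU},
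\[
R(g\one_{\cD\setminus\cS})(z)=-U(z)\le0 .
\]
Since $c\ge h$, the function $g\one_{\cD\setminus\cS}$ is nonnegative, and it is strictly positive on the open set $\{(x,y)\in\cO:c(x)<y<b(x)\}$. As $Z^z_t$ has a strictly positive density on $\cO$, this set must be empty. Hence $c=b$.
\end{proof}

\begin{remark}
In \cite{DF} the members of $\cM$ are declared real-valued. However, \eqref{IE} uses $c(x)$ as an initial price, and so is defined only where $c(x)\ge0$. The second assertion of the theorem shows that, whatever meaning is given to the equation elsewhere, every solution describes the same set of prices. Where $c(x)>0$, writing the expectation with the log-normal densities gives the density form of the equation stated in \cite{DF}.
\end{remark}

\begin{remark}
The condition $c\ge h$ enters only in the last paragraph of the proof. It cannot simply be omitted: $c\equiv0$ solves \eqref{IE} because $Rg=F$, whereas $b\ge h>0$ near the origin.
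\end{remark}

\section{Concluding Remarks}

Besides the strong Markov property and Remark \ref{rem:facts}, the only probabilistic result quoted in the proof is backward induction over finitely many dates. The work usually done by regularity theory is done by the one-line estimate \eqref{bound}, which prevents the flows $q_\eps$ from concentrating on $\partial\cS$. No derivative of $V$ is taken, and the one-dimensional problems on the axes need not be solved.

In the uniqueness proof, \eqref{wU} is the first of Peskir's four steps (cf.\ \cite[Theorem 3.5]{CS} and \cite[Lemma 2.2]{CCMS}). The other three, each with its own stopping time, are replaced by the single identity \eqref{key} and an inspection of signs. The results of \cite{DF} on the differentiability of $V$, on comparative statics and on numerical approximation are separate from the characterization of $b$, and are not treated here.

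\appendix

\section{Proof of Proposition \ref{prop:shape}}\label{app:A}

Taking $f=g$ in \eqref{dynkin} and using $X^x=xX^1$, $Y^y=yY^1$, we find
\begin{equation}\label{J}
\cJ(z,\tau)-F(z)=\E\Big[\int_0^\tau e^{-rt}\big(rI-Q_1xX^1_t-Q_2yY^1_t\big)\,dt\Big].
\end{equation}
The right-hand side is affine in $z=(x,y)$, with constant term in $[0,I]$ and $i$-th slope in $[-Q_i/\delta_i,0]$. Its supremum $U$ is therefore finite, convex, $L$-Lipschitz and nonincreasing in each variable. Hence $\cS=\{U\le0\}$ is closed and convex, and $\cS+\RR_+^2\subset\cS$. The $i$-th slope of $\cJ(\cdot,\tau)$ lies in $[0,Q_i/\delta_i]$, so this function is also $L$-Lipschitz.

If $z\in\cS$ and $\lambda>1$, then $z+\RR_+^2\subset\cS$ is a neighbourhood of $\lambda z$ in $\RR_+^2$. Letting $\lambda\downarrow1$ shows that $\cS$ is the closure of its interior. The origin is not in $\cS$, as the choice $\tau=\infty$ gives $U(0)\ge I$. It follows that every ray from the origin, including each half-axis, meets $\partial\cS$ at most once. By polar coordinates $\partial\cS$ has zero area, and \eqref{null} follows from Remark \ref{rem:facts}(ii). \qed

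\section{Proof of Lemma \ref{lem:bellman}}\label{app:B}

By \eqref{J} and dominated convergence, $\cJ(z,\tau_n)\to\cJ(z,\tau)$ whenever $\tau_n\to\tau$ almost surely in $[0,\infty]$. Rounding any $\tau\in\cT$ up to the stopping time $\eps\lceil\tau/\eps\rceil$ therefore gives $\liminf_{\eps\downarrow0}V_\eps\ge V$. Since $V_\eps\le V$, the first claim follows.

Fix $\eps$, and define $v_0:=F$ and $v_{N+1}:=\max\{F,P_\eps v_N\}$. Backward induction (cf.\ Peskir and Shiryaev \cite[Section 1]{PS}) states that the optimal stopping value of an integrable adapted sequence $G_0,\dots,G_N$ is $\E[H_0]$, where $H_N=G_N$ and $H_n=\max\{G_n,\E[H_{n+1}\mid\mathcal G_n]\}$. Take $G_n=e^{-rn\eps}F(Z^z_{n\eps})$ and the filtration $\mathcal G_n=\mathcal F_{n\eps}$. The Markov property gives $H_n=e^{-rn\eps}v_{N-n}(Z^z_{n\eps})$. Thus $v_N(z)$ is the supremum of $\cJ(z,\tau)$ over the stopping times with values in $\{0,\eps,\dots,N\eps\}$. Since $\tau\wedge N\eps\to\tau$, we have $v_N\uparrow V_\eps$, and monotone convergence in the recursion gives \eqref{bellman}. \qed

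\end{document}
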